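# Client Selection with Correlated Stragglers in Federated Learning: The Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a server trains a model by repeatedly selecting $m$ out of $K$ clients and waiting for the slowest of them. The client latencies are random and their distribution is unknown, so client selection is commonly treated as a multi-armed bandit (MAB) problem. Existing guarantees either rank selections by the means of the individual clients, assume that the clients are independent, or scale with the number $\binom Km$ of selections. In this paper, we determine the cost of learning the best selection when the latencies have an arbitrary joint distribution. For a fixed channel fraction $\mu=m/K$, and a horizon $n$ that is superlinear and subexponential in $K$, we prove that the minimax regret is

$$
K\,(n/K)^{\gamma+o(1)},\qquad \gamma=\max\Big\{\frac23,\ \frac{2-2\mu}{2-\mu}\Big\}.
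$$

Thus exhaustive search can be avoided, the square-root regret of independent clients is unattainable, and there is a phase transition when half of the clients can be scheduled. The rate is achieved by an algorithm that we call Random Selection with Extrapolation (RSE), also in the presence of history-dependent generalization rewards. The matching lower bound holds for every adaptive policy. The results also give the sample complexity exponent of best-of-$m$ bandits with dependent arms and semi-bandit feedback.

**Index Terms:** Federated learning (FL), client selection, combinatorial multi-armed bandit, correlated arms, minimax regret, population recovery.

## I. Introduction

Federated learning (FL) trains a model on data that remain on the devices of many clients [2]. At each iteration, the server sends the model to some of the clients, who train it locally and upload their updates. The bandwidth limits how many clients can take part, and the iteration lasts until the last update arrives. The choice of clients therefore governs both the training time and the data that the model sees.

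We consider the setting of Ben Ami, Cohen and Zhao [1], with $K$ clients and $m$ orthogonal channels. The reward of an iteration is the speed of the slowest selected client, plus a generalization term that depends on the earlier selections. The server observes only the latencies of the clients it selects.

The time taken by a group depends on the joint distribution of its latencies. Clients that share a cell, an interferer or a usage pattern tend to be slow together. Selecting them together is beneficial, since their delays overlap. However, the joint distribution has exponentially many parameters, and only $m$ coordinates are seen at a time. In this paper, we ask how fast the server can learn the best selection with no assumption on this dependence, and we find the optimal exponent of the regret.

### A. Bandit Methods for Client Selection

Resource-aware client selection was studied in [3]. Bandit formulations with unknown latencies were developed in [4], [5], with fairness constraints that keep slow clients in the training. In [1], fairness was replaced by a history-dependent generalization reward, and a logarithmic regret bound was derived for the BSFL algorithm. The genie in that bound ranks a selection by the smallest *mean* speed of its members. This differs from the mean of the smallest speed, which is what the server receives, and the difference can lead to a linear loss (see Section III-B).

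The true expected reward is well understood when the clients are independent. Chen *et al.* [6] obtained regret $\widetilde O(\sqrt{mKn})$ for bounded monotone rewards. Recent work on monotone problems [7], [8] gives near-optimal bounds, which are $\widetilde O(\sqrt{Kn})$ in the present setting. Weaker feedback was considered in [9], again under independence. For linear rewards, square-root regret is attainable under arbitrary dependence [10].

Much less is known when the arms are dependent and the reward is a minimum or a maximum. Treating each selection as a separate arm gives regret $O\big(\sqrt{\binom Km n}\big)$ [11]. Submodular bandit methods [12], [13] apply to the maximum, but compete only with a $1-1/e$ fraction of the optimum. Simchowitz, Jamieson and Recht [14] constructed dependent arms that force a search over all $\binom Km$ subsets. The gaps in their construction are exponentially small in $m$, and they gave evidence that exhaustive search may be avoidable for favorable distributions. To our knowledge, it has remained open whether exact regret $\mathrm{poly}(K)\,n^{1-c}$ is attainable for all joint distributions when $m$ grows with $K$.

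Our analysis draws on lossy population recovery [15]–[18]. There, each coordinate of a random binary string is seen independently with probability $p$, and the task is to estimate the probability of the all-zero string. Moitra and Saks [16] proved that polynomially many samples suffice. Polyanskiy, Suresh and Wu [17] showed that accuracy $\epsilon$ requires $\widetilde\Theta(\epsilon^{-2\max\{1,(1-p)/p\}})$ samples in the worst case over the dimension (see also [18]). Lemmas 1 and 2 below are explicit forms of this known trade-off. That lower bound does not apply to a server, which chooses the coordinates it sees and can observe any candidate selection in full. Overcoming this is the main technical step of the paper.

### B. Main Contributions

- **The optimal regret exponent:** We show that the minimax regret is $K(n/K)^{\gamma+o(1)}$, where
$$
\gamma=\max\Big\{\frac23,\ \frac{2-2\mu}{2-\mu}\Big\},\qquad \mu=\frac mK. \tag{1}
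$$
For $\mu=1/2,\,1/3,\,1/4,\,1/10$, the exponent is $2/3,\,4/5,\,6/7,\,18/19$. We also show that finding an $\epsilon$-optimal selection takes $K\epsilon^{-2\max\{1,(1-\mu)/\mu\}+o(1)}$ iterations. Both results hold for the maximum as well. For semi-bandit feedback and a fixed channel fraction, this settles the question raised by [14].

- **Algorithm development:** RSE selects clients at random and extrapolates from these iterations to the expected reward of all $\binom Km$ selections. It needs no model of the dependence and allows any generalization function. Variants achieve the same rate against a genie that plans the whole horizon, and against arbitrary latency sequences.

- **A lower bound for all adaptive policies:** We embed many overlapping population recovery problems in one joint distribution. Averaged over the hidden optimum, no selection is substantially more informative than a random one, and every informative selection is costly. Consequently, adaptive exploration cannot improve the exponent of random selection.

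## II. System Model

The system consists of a server and a set $\mathbb K$ of $K$ clients, all available at every iteration. There are $m=\mu K$ channels, with $0<\mu<1$. Let $\mathbb S=\{S\subset\mathbb K:|S|=m\}$. At iteration $t$, the server chooses $S_t\in\mathbb S$. The selection history is $\mathcal H_t=(S_1,\dots,S_{t-1})$, and $c_{k,t}$ is the number of selections in $\mathcal H_t$ that contain client $k$.

Client $k$ has latency $\tau_{k,t}\in[\tau_{min},\tau_{max}]$ at iteration $t$. Its *speed* $V_{k,t}\in[0,1]$ is a fixed decreasing function of the latency. The choice $V_{k,t}=\tau_{min}/\tau_{k,t}$ gives the reward of [1]. The choice $V_{k,t}=(\tau_{max}-\tau_{k,t})/(\tau_{max}-\tau_{min})$ measures wall-clock time. We allow all values in $[0,1]$. Our lower bound uses only two values, so it transfers to any subinterval by scaling.

The vectors $V_t=(V_{k,t})_{k\in\mathbb K}$ are i.i.d. over $t$, with an unknown law $P$. No assumption is made on the dependence between coordinates. At the end of iteration $t$, the server observes $V_{k,t}$ for $k\in S_t$.

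## III. MAB-Based Formulation with Correlated Latencies

### A. The History-Dependent Reward

Following [1], each client has a known generalization function $g_k(\mathcal H_t)\in[-1,1]$, and the reward at iteration $t$ is

$$
r(t)=\min_{k\in S_t}V_{k,t}+\frac{\alpha}{m}\sum_{k\in S_t}g_k(\mathcal H_t),
$$

where $\alpha\ge0$. Let $f(S)=\mathbb E\min_{k\in S}V_{k,t}$. The expected reward of selecting $S$ is then

$$
\bar r(S,\mathcal H_t)=f(S)+\frac{\alpha}{m}\sum_{k\in S}g_k(\mathcal H_t).
$$

### B. The Role of the Joint Distribution

Take $K=4$, $m=2$, $\alpha=0$, and speeds in $\{0,1\}$. Clients 1 and 2 always have the same speed, with mean $0.5$. Clients 3 and 4 have mean $0.6$, and each is independent of all other clients. Ranking by the smallest mean selects $\{3,4\}$, with expected reward $0.36$. The selection $\{1,2\}$ earns $0.5$. A rule that converges to the best means thus loses a constant at every iteration.

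### C. The Objective

We compare the server with a genie that knows $P$ and maximizes the true expected reward. The regret of a policy $\Pi$ is

$$
R(n)=\mathbb E_\Pi\sum_{t=1}^n\Delta_t,\qquad
\Delta_t=\max_{S\in\mathbb S}\bar r(S,\mathcal H_t)-\bar r(S_t,\mathcal H_t).
$$

The minimax regret is $R^*(n)=\sup_g\inf_\Pi\sup_P R(n)$. Throughout, we write $z=n/K$, and $\gamma$ is given by (1).

## IV. The Proposed RSE Algorithm

In this section we describe RSE and then bound its regret.

### A. Description of the Algorithm

A random selection contains about a fraction $\mu$ of the members of any fixed $S$. For each speed threshold, RSE counts the slow clients among these members. It converts the count into a nearly unbiased estimate of the indicator that $S$ has no slow client at all.

Let $L_w(x)=\sum_{j=0}^w\binom wj\frac{(-x)^j}{j!}$ be the Laguerre polynomial of degree $w$. Set

$$
\delta=\sqrt{\frac{\ln z}{K}},\qquad p=\mu-\delta,\qquad \Lambda=2(1-\gamma)\ln z,\qquad N=\lceil Kz^\gamma\rceil,
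$$

and define

$$
h(i)=\int_0^\Lambda e^{-x}L_i(x/p)\,dx=\sum_{j=0}^i\binom ij\Big(-\frac1p\Big)^j\Pr\big(\mathrm{Poisson}(\Lambda)>j\big).
$$

This is an inclusion–exclusion sum with the Poisson smoothing used in [19] for estimating unseen species.

In an *exploration iteration*, the server draws a set $Q_t$ that contains each client independently with probability $p$. If $|Q_t|\le m$, it selects any $S_t\supseteq Q_t$ and defines, for all $S\in\mathbb S$,

$$
Z_t(S)=\int_0^1 h\big(|\{k\in S\cap Q_t:V_{k,t}\le y\}|\big)\,dy. \tag{2}
$$

If $|Q_t|>m$, it selects arbitrarily and sets $Z_t(S)=0$ for all $S$.

**Algorithm 1: RSE**

1. For $t=1,\dots,N$, run an exploration iteration and store the observations.
2. Define $\hat f(S)=\frac1N\sum_{t=1}^NZ_t(S)$.
3. For $t=N+1,\dots,n$, select
$$
S_t\in\arg\max_{S\in\mathbb S}\Big\{\hat f(S)+\frac\alpha m\sum_{k\in S}g_k(\mathcal H_t)\Big\}.
$$

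Our guarantees concern the number of iterations, and not the time needed for Step 3. This maximization is NP-hard even when $P$ is known. Indeed, if the slow clients are the endpoints of a random edge of a graph, it is the densest $(K-m)$-subgraph problem.

### B. Regret Analysis

**Theorem 1.** *Suppose that $z\ge3$ and $\ln z\le\mu^2K/4$. For every $P$ and all generalization functions, the regret of RSE satisfies*

$$
R(n)\le(12+4\alpha)\,K\,z^{\gamma+\delta/\mu^2}\ln z. \tag{3}
$$

See Appendix A for the proof.

When $K\ge\ln^3z$, the factor $z^{\delta/\mu^2}$ is at most $e^{1/\mu^2}$. For fixed $\mu$ and $\alpha$, the regret is then $O(K^{1-\gamma}n^\gamma\ln n)$.

The genie of Section III-C, like that of [1], inherits the history of the server. The next result covers a genie that creates its own history. It also covers latencies that change arbitrarily over time.

**Theorem 2.** *Under the conditions of Theorem 1 on $z$, the following hold.*

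*(i) Suppose that each $g_k(\mathcal H_t)$ is a $\beta$-Lipschitz function of $c_{k,t}/t$, as in the designs of [1]. A variant of RSE has expected total reward within $(12+4\alpha+2\alpha\beta)Kz^{\gamma+\delta/\mu^2}\ln z$ of that of every policy that knows $P$.*

*(ii) Suppose that $\alpha=0$ and that $V_1,\dots,V_n$ is an arbitrary fixed sequence. A variant of RSE satisfies (3), with regret measured against the best fixed selection in hindsight.*

The variants and the proof are given in Appendix A.

## V. Optimality of the Regret Exponent

### A. The Lower Bound

**Theorem 3.** *For every rational $\mu\in(0,1)$ and every $\eta>0$, there is a constant $C$ such that the following holds whenever $m=\mu K$, $z\ge C$ and $K\ge C\ln z$. Let $g\equiv0$. For every policy, there is a law $P$ on $\{0,1\}^K$ such that*

$$
\Pr\Big(\sum_{t=1}^n\Delta_t\ge2Kz^{\gamma-\eta}\Big)\ge\frac34 .
$$

*In particular, $R(n)\ge Kz^{\gamma-\eta}$.*

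See Appendix B for the proof.

A restriction on the horizon is necessary. Once $\ln z$ exceeds a large multiple of $K$, the bound $O(\sqrt{2^Kn})$ of exhaustive search is below $Kz^{0.6}$. The constant $C$ produced by our proof is very large, so the theorem should be read as a statement about exponents.

**Corollary 1.** *Fix $\mu$ and $\alpha$.*

*(i) If $z\to\infty$ and $K/\ln z\to\infty$, then $R^*(n)=Kz^{\gamma+o(1)}$.*

*(ii) Let $N^*(\epsilon)$ be the smallest number of iterations after which some policy, for every $P$, outputs $S$ with $f(S)\ge\max_{S'}f(S')-\epsilon$ with probability at least $2/3$. If $\epsilon\to0$ and $K/\ln(1/\epsilon)\to\infty$, then*

$$
N^*(\epsilon)=K\,\epsilon^{-2\max\{1,(1-\mu)/\mu\}+o(1)}.
$$

*(iii) Both statements remain true when the minimum in the reward is replaced by the maximum.*

See Appendix C for the proof.

### B. The Idea of the Construction

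Population recovery supplies a perturbation of the number of slow clients in a set. It changes the probability that this number is zero, yet it is nearly invisible from a fraction of the set. A server can detect such a perturbation by selecting the whole set. A hard instance therefore needs many candidate sets, which must overlap. The difficulty is that the clients outside a candidate may then reveal how many clients inside it are slow.

We resolve this by labeling the clients with words. Candidate $\ell$ consists of the clients whose $\ell$th letter is 1. The slow clients are the rows of a random matrix with independent columns. The numbers of slow rows in different candidates are then independent, although the candidates overlap heavily. A selection sees a nearly fixed fraction of the rows, and it can favor only a few of the columns. For almost all candidates, it therefore does no better than random sampling (Lemma 3).

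We multiply the perturbations of $O(\ln z)$ such blocks and simpler ones. A hidden sign vector supplies the factor $K$. Finally, a known part of the distribution makes every informative selection costly, which forces the server to separate exploration from exploitation.

## VI. Conclusion

We determined the minimax regret exponent of client selection with arbitrarily correlated latencies. It depends only on the fraction of clients that can be scheduled. It equals $2/3$ when this fraction is at least one half, and it tends to one as the fraction vanishes. Random selection followed by extrapolation attains this exponent for every generalization function.

The lower bound uses the zero generalization function. It remains open whether a particular requirement, such as equal participation, lowers the exponent. The precise rate when $m/K\to0$, and the case of time-varying availability, are also open.

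## Appendix A: Proofs of Theorems 1 and 2

We use two classical facts [20, (7.21.3) and (5.1.9)]. For $x\ge0$ and $|y|<1$,

$$
|L_w(x)|\le e^{x/2},\qquad \sum_{w\ge0}L_w(x)y^w=\frac1{1-y}\exp\Big(x-\frac{x}{1-y}\Big). \tag{4}
$$

**Lemma 1.** *Let $\Gamma=z^{3\gamma/2-1+\delta/\mu^2}\ln z$. For every fixed vector $V_t$ and every $S\in\mathbb S$, we have $|Z_t(S)|\le\Gamma$ and*

$$
\Big|\mathbb EZ_t(S)-\min_{k\in S}V_{k,t}\Big|\le2z^{\gamma-1}+\Gamma z^{-2},
$$

*where the expectation is over $Q_t$.*

*Proof.* Since $\delta\le\mu/2$, we have $\frac1{2p}\le\frac1{2\mu}+\frac{\delta}{\mu^2}$. By (1), $\Lambda\le\ln z$ and

$$
\Lambda\max\Big\{\frac1{2\mu}-1,\,0\Big\}=\Big(\frac{3\gamma}2-1\Big)\ln z.
$$

Hence (4) gives $|h(i)|\le\int_0^\Lambda e^{x(1/(2p)-1)}dx\le\Gamma$.

Let $I\sim\mathrm{Bin}(w,p)$. Since $\mathbb E\binom Ij=p^j\binom wj$, we have $\mathbb EL_I(x/p)=L_w(x)$. Moreover,

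$$
\int_0^\infty e^{-x}L_w(x)\,dx=\sum_{j=0}^w\binom wj(-1)^j=\mathbf 1\{w=0\}.
$$

Therefore, by (4),

$$
\big|\mathbb Eh(I)-\mathbf 1\{w=0\}\big|\le\int_\Lambda^\infty e^{-x/2}dx=2z^{\gamma-1}.
$$

Apply this with $w=|\{k\in S:V_{k,t}\le y\}|$ and integrate over $y\in[0,1]$. The integral of $\mathbf 1\{w=0\}$ is $\min_{k\in S}V_{k,t}$. Thus the right side of (2) has bias at most $2z^{\gamma-1}$. It differs from $Z_t(S)$ only when $|Q_t|>m$. By Hoeffding's inequality, this has probability at most $e^{-2K\delta^2}=z^{-2}$. ∎

**Proof of Theorem 1.** Let $e_{max}=\max_{S\in\mathbb S}|\hat f(S)-f(S)|$. Each $\hat f(S)$ is an average of $N$ i.i.d. variables in $[-\Gamma,\Gamma]$, and $2|\mathbb S|\le2^K$. Lemma 1 and the sub-Gaussian maximal inequality give

$$
\mathbb Ee_{max}\le2z^{\gamma-1}+\Gamma z^{-2}+\Gamma\sqrt{\frac{2K\ln2}{N}}\le5z^{\gamma-1+\delta/\mu^2}\ln z. \tag{5}
$$

We have $\Delta_t\le1+2\alpha$ for $t\le N$, and $\Delta_t\le2e_{max}$ for $t>N$. Thus $R(n)\le(1+2\alpha)N+2n\,\mathbb Ee_{max}$. Since $N\le2Kz^\gamma$, (3) follows. ∎

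**Proof of Theorem 2.** (i) After the exploration, choose the whole sequence $S_{N+1},\dots,S_n$ to maximize the remaining total reward, with $\hat f$ in place of $f$.

The expected reward of any policy is $\mathbb E\sum_t\bar r(S_t,\mathcal H_t)$, which is at most the value of the best deterministic sequence. Replace the first $N$ selections of that sequence by those of RSE. This loses at most $(1+2\alpha)N$ in the first $N$ iterations. It changes each later counter by at most $N$, so the later loss is at most

$$
\sum_{t=N+1}^n\frac{\alpha\beta N}{t}\le\alpha\beta N\ln z.
$$

Our continuation loses at most $2ne_{max}$ relative to this hybrid sequence. The claim follows from (5).

(ii) At each iteration, explore with probability $N/n$ and set $x_t(S)=(n/N)Z_t(S)$. Otherwise, set $x_t\equiv0$ and draw $S_t$ from the distribution $w_t(S)\propto\exp(\lambda\sum_{i<t}x_i(S))$, where $\lambda=\sqrt{KN}/(n\Gamma)$.

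Since $K\le N$, we have $\lambda|x_t|\le1$. The standard exponential-weights inequality [11] then gives, for every $S$,

$$
\mathbb E\sum_t\big(x_t(S)-\langle w_t,x_t\rangle\big)\le\frac K\lambda+\lambda\,\mathbb E\sum_t\langle w_t,x_t^2\rangle\le2n\Gamma\sqrt{K/N}.
$$

Exploration adds at most $N$ to the regret. By Lemma 1, the bias adds at most $2n(2z^{\gamma-1}+\Gamma z^{-2})$. The sum of these three terms is bounded as in Theorem 1. ∎

## Appendix B: Proof of Theorem 3

All speeds are 0 or 1, and clients with speed 0 are called *slow*. Thus $f(S)$ is the probability that $S$ contains no slow client. We may assume that $\eta\le1/2$.

Let $\nu\le\frac12\min\{\mu,1-\mu\}$ be a small constant with $1/\nu$ an integer. It is fixed in Step 3. Put

$$
\xi=\nu^{-2},\qquad a=\nu e^{-\xi/2},\qquad \kappa(x)=\exp\Big(\xi-\frac{\xi}{x+\nu}\Big).
$$

Note that $\kappa$ is increasing, $\kappa(0)\le e^{-\xi}$, $a\ge e^{-\xi(1/2+\nu)}$, and $6\le e^{\nu\xi}$.

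### Step 1: A perturbation that is hidden by sampling

Let $W$ be geometric, with $\Pr(W=w)=\nu(1-\nu)^w$ for $w\ge0$. Let $\varphi(w)=e^{-\xi/2}L_w(\xi)$. By (4), $|\varphi|\le1$. Also, $\mathbb E[\varphi(W)\mathbf 1\{W=0\}]=a$.

**Lemma 2.** *Let $x\in[0,1]$ and $W'\sim\mathrm{Bin}(W,x)$. Then $\mathbb E[\varphi(W)\mid W']^2\le\kappa(x)$ almost surely. In particular, $|\mathbb E\varphi(W)|\le e^{-\xi/2}$.*

*Proof.* Put $b=\nu+(1-\nu)x$ and $r=1-\nu/b$. For $|\zeta|\le1$, the number $y=(1-\nu)(1-x+x\zeta)$ satisfies $1-y=b(1-r\zeta)$. Using the generating function in (4) twice,

$$
\mathbb E\big[\varphi(W)\zeta^{W'}\big]=\frac{(1-r)e^{\xi/2}}{1-r\zeta}\exp\Big(-\frac{\xi/b}{1-r\zeta}\Big)
=(1-r)\,e^{\xi/2-\xi/b}\sum_{i\ge0}L_i(\xi/b)(r\zeta)^i.
$$

The same identity with $\xi=0$ gives $\Pr(W'=i)=(1-r)r^i$. Hence

$$
\mathbb E[\varphi(W)\mid W'=i]=e^{\xi/2-\xi/b}L_i(\xi/b).
$$

By (4), its square is at most $e^{\xi-\xi/b}\le\kappa(x)$. The last claim is the case $x=0$. ∎

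### Step 2: The blocks

Define the constants

$$
q=\Big\lceil\frac1{\nu^2\kappa(0)}\Big\rceil,\qquad s=\Big(\frac1\nu-1\Big)(q-1),\qquad J=\Big\lceil\frac{2^s}{\kappa(0)}\Big\rceil.
$$

A *block* consists of a set $A$ of $G$ clients, a list of *targets* $T_\ell\subseteq A$, a random set $X\subseteq A$, and one random variable $\varphi_\ell\in[-1,1]$ for each target. It must satisfy the following properties.

- **(B1)** $\Pr(k\in X)\le s/G$ for all $k\in A$.
- **(B2)** For all $\ell$ and $\theta$, we have $\Pr(X\cap T_\ell=\emptyset)=\nu$ and $|\mathbb E[\varphi_\theta\mathbf 1\{X\cap T_\ell=\emptyset\}]|\le a$. This expectation equals $a$ when $\theta=\ell$.
- **(B3)** For every $S\subseteq A$ with $|S|=xG$, the average over $\theta$ of $\mathbb E\big[\mathbb E[\varphi_\theta\mid X\cap S]^2\big]$ is at most $6\kappa(x+\nu)$.

A *plain block* has the single target $A$. Throw $W$ balls independently and uniformly at $A$, let $X$ be the set of clients hit, and put $\varphi_1=\varphi(W)$. Properties (B1) and (B2) are immediate, since $\mathbb EW=1/\nu-1\le s$. The set $X\cap S$ depends on $W$ only through the number of balls in $S$. Hence (B3) follows from Lemma 2 and Jensen's inequality.

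The next lemma achieves the same properties with small targets.

**Lemma 3 (hidden blocks).** *If $q^J$ divides $G$, there is a block with $J$ targets of size $G/q$, any two of which differ in at least $G/q$ clients.*

*Proof.* Label each client by a word in $\{1,\dots,q\}^J$ and a copy number in $\{1,\dots,G/q^J\}$. Let $T_\ell$ be the set of clients whose $\ell$th letter is 1. Two targets differ in $2G(q-1)/q^2\ge G/q$ clients.

Generate an $s\times J$ matrix with independent columns. In column $\ell$, draw a copy $W_\ell$ of $W$, and throw $W_\ell$ balls independently and uniformly at the $s$ rows. Rows that are hit receive the letter 1. The other rows receive independent uniform letters from $\{2,\dots,q\}$. Give each row an independent uniform copy number. Row $i$ then names a client $k_i$. Put

$$
X=\{k_1,\dots,k_s\},\qquad \varphi_\ell=\varphi(W_\ell).
$$

In a given column, $j$ given rows are all missed with probability

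$$
\mathbb E(1-j/s)^W=\frac{q-1}{q-1+j}. \tag{6}
$$

Taking $j=1$ shows that each letter is uniform. Thus each $k_i$ is uniform on $A$, which gives (B1). Next, $X\cap T_\ell=\emptyset$ if and only if $W_\ell=0$. Together with the independence of the columns and $|\mathbb E\varphi(W)|\le e^{-\xi/2}$, this gives (B2).

To prove (B3), fix $S$ and let $I=\{i:k_i\in S\}$.

*The number of visible rows.* Consider the letters $\mathsf c,\mathsf c'$ of two distinct rows in one column. By (6) with $j=1,2$, the indicators of $\mathsf c=1$ and $\mathsf c'=1$ have correlation $1/(q+1)$. Given these indicators, the letters are drawn independently. Hence the self-adjoint operator $F\mapsto\mathbb E[F(\mathsf c')\mid\mathsf c]$ has rank two, with nonzero eigenvalues $1$ and $1/(q+1)$.

The corresponding operator for whole words is its $J$-fold tensor power, which has norm $1/(q+1)$ on functions of mean zero. The events $k_i\in S$ and $k_{i'}\in S$ therefore have covariance at most $1/(4(q+1))$ for $i\ne i'$. It follows that $|I|/s$ has mean $x$ and variance at most $\frac1{4s}+\frac1{4(q+1)}\le\frac1q$. By Chebyshev's inequality,

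$$
\Pr\big(|I|>(x+\nu)s\big)\le\frac1{q\nu^2}\le\kappa(0). \tag{7}
$$

*The information in the visible rows.* Fix a set $I_0$ of rows. Let $\mathcal F$ be generated by the ball counts, letters and copy numbers of these rows. Put $M_\ell^{I_0}=\mathbb E[\varphi_\ell\mid\mathcal F]$. These data depend on $W_\ell$ only through the number of balls of column $\ell$ that fall in $I_0$. By Lemma 2,

$$
(M_\ell^{I_0})^2\le\min\{1,\kappa(|I_0|/s)\}. \tag{8}
$$

Let $E=\{I=I_0\}$, $\pi=\Pr(E\mid\mathcal F)$, and $b_\ell=\mathbb E[(\varphi_\ell-M_\ell^{I_0})\mathbf 1_E\mid\mathcal F]$. Given $\mathcal F$, the variables $\varphi_\ell-M^{I_0}_\ell$ are independent and centered, with variance at most one. Bessel's inequality gives $\sum_\ell b_\ell^2\le\pi$.

Let $\mathcal G$ be generated by $I$ and the data of the rows in $I$. On $E$, we have $\pi>0$ almost surely, and

$$
\mathbb E[\varphi_\ell\mid\mathcal G]=M_\ell^{I_0}+b_\ell/\pi.
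$$

Moreover,

$$
\mathbb E\Big[\mathbf 1_E\sum_\ell\frac{b_\ell^2}{\pi^2}\Big]=\mathbb E\Big[\mathbf 1\{\pi>0\}\sum_\ell\frac{b_\ell^2}{\pi}\Big]\le1.
$$

Sum over the $2^s$ choices of $I_0$, and use (7) and (8). This gives

$$
\frac1J\sum_\ell\mathbb E\big[\mathbb E[\varphi_\ell\mid\mathcal G]^2\big]\le2\big(\kappa(x+\nu)+\kappa(0)\big)+\frac{2\cdot2^s}{J}\le6\kappa(x+\nu).
$$

Since $X\cap S$ is $\mathcal G$-measurable, (B3) follows from Jensen's inequality. ∎

### Step 3: Parameters and layout

Set

$$
(c,\rho)=\begin{cases}(2(1-\gamma),\ 1),&\mu\le1/2,\\ (\eta/2,\ z^{-1/3}),&\mu>1/2.\end{cases}
$$

Choose $\nu$ small enough that

$$
c\Big(\frac{1-\mu}{8\nu}-2\Big)\ge2,\qquad c\nu\le\frac\eta4, \tag{9}
$$

and, when $\mu\le1/2$, also

$$
c\Big(\frac1{\mu+3\nu}-1-\nu\Big)\ge\gamma-\frac\eta2. \tag{10}
$$

The last condition can be met because $c(1/\mu-1)=\gamma$ in that case. From now on, implied constants depend only on $\mu$ and $\eta$, and $C$ is taken sufficiently large.

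We use $B=\lceil c\ln z/\xi\rceil$ blocks. In both cases, (9) and $a\ge e^{-\xi(1/2+\nu)}$ give

$$
\rho a^B\ge e^{-\xi}z^{\gamma-1-\eta/2}. \tag{11}
$$

Let $G$ be the largest multiple of $q^J$ with $(B+3)G\le K$. Both $B$ and $G$ tend to infinity with $C$, so we may assume that $K\le(1+\nu)BG$. Take disjoint sets $A_1,\dots,A_B$ of size $G$. The remaining clients, at least $3G$ in number, are called *free*.

Suppose that $B_0$ blocks are plain and the others are hidden. One target from each block then uses $B_0G+(B-B_0)G/q$ clients. This is at most $\nu K\le m-G$ for $B_0=0$, exceeds $m$ for $B_0=B$, and grows in steps smaller than $G$. Choose $B_0$ so that it lies in $(m-2G,\,m-G]$. Since $B_0\le m/G\le(\mu+\nu)B$, at least $(1-\mu)B/2$ blocks are hidden.

The unknown parameter is $(\theta,\sigma)$, drawn uniformly. Here $\theta_j$ indexes a target of block $j$, and $\sigma\in\{\pm1\}^G$. Fix $G$ disjoint pairs of free clients. Give the two clients of pair $i$ the signs $u_k=\sigma_i$ and $u_{k'}=-\sigma_i$, and put $u_k=0$ for all other clients.

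For a selection $S$ and a target $T$ of block $j$, define

$$
d_T(S)=\frac{|(S\cap A_j)\triangle T|}{G},\qquad D(S)=\sum_{j=1}^B\ \min_{T\text{ of block }j}d_T(S),\qquad Y(S)=\sum_{k\notin S}u_k.
$$

Note that $|Y(S)|\le G$. By the choice of $B_0$, there is $S^*\in\mathbb S$ that meets each $A_j$ exactly in target $\theta_j$, contains all clients of sign $-1$, and contains no client of sign $+1$. It has $D(S^*)=0$ and $Y(S^*)=G$.

### Step 4: The latency distribution

Put

$$
M=\frac KG+\frac1{1-\mu},\qquad \chi=\frac{(2qM)^{-J}}{8B},\qquad \omega=\frac{\chi}{2s}.
$$

The numbers $\chi$, $\omega$ and $G/K$ are all at least $(\ln z)^{-O(1)}$. An iteration is a *steering iteration* with probability $1/2$, and a *signal iteration* with probability $\omega$. Otherwise, all clients are slow.

*Steering iterations.* For a target $T$ of block $j$, let

$$
w_T(k)=\frac KG\big(\mathbf 1\{k\in T\}-\mathbf 1\{k\in A_j\setminus T\}\big)+\frac{|A_j\setminus T|}{G(1-\mu)}.
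$$

Then $|w_T|\le M$, and $d_T(S)=\frac1K\sum_{k\notin S}w_T(k)$ for all $S\in\mathbb S$.

Draw a uniform block $j$. For each of its $J_j\in\{1,J\}$ targets $T$, draw an independent uniform client $k_T\in\mathbb K$. With probability $\frac12\big(1-\prod_T\frac{w_T(k_T)}M\big)$, exactly the drawn clients are slow. Otherwise, all clients are slow. Given $j$, the selection $S$ has no slow client with probability

$$
\frac12\Big((1-\mu)^{J_j}-\prod_T\frac{d_T(S)}M\Big).
$$

By the triangle inequality, every target other than a nearest one has $d_T(S)\ge1/(2q)$. The product is therefore at least $(2qM)^{-J}\min_Td_T(S)$. Hence steering iterations contribute at most $f_1-2\chi D(S)$ to $f(S)$, for a constant $f_1$. Equality holds when $D(S)=0$.

*Signal iterations.* Run the $B$ blocks independently, and draw two independent uniform clients $k,k'\in\mathbb K$. The slow set is $X_1\cup\dots\cup X_B\cup\{k,k'\}$. Reweight the law of this experiment by the density

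$$
1+\rho\,u_ku_{k'}\prod_{j=1}^B\varphi_{j,\theta_j}.
$$

This is nonnegative, and it has mean one because $\sum_ku_k=0$. The selection $S$ has no slow client with probability

$$
(1-\mu)^2\prod_j\Pr(X_j\cap S=\emptyset)+\rho\,\frac{Y(S)^2}{K^2}\prod_j\mathbb E\big[\varphi_{j,\theta_j}\mathbf 1\{X_j\cap S=\emptyset\}\big], \tag{12}
$$

where the factors refer to the laws before reweighting.

All factors lie in $[-1,1]$. By (B1), replacing $S\cap A_j$ by a nearest target $T$ changes the $j$th factor of each product by at most $s\,d_T(S)$. By (B2), the expression (12) is thus at most

$$
(1-\mu)^2\nu^B+\rho a^B\frac{Y(S)^2}{K^2}+2sD(S),
$$

with equality for $S^*$.

Adding the two contributions, and putting $\varepsilon=\omega\rho a^BG^2/K^2$, we obtain

$$
f(S^*)-f(S)\ge\chi D(S)+\varepsilon\Big(1-\frac{Y(S)^2}{G^2}\Big)\qquad\text{for all }S\in\mathbb S. \tag{13}
$$

Call $S$ *costly* if $D(S)>\nu$.

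### Step 5: The information in one iteration

We enlarge the observation. It includes the type of the iteration. In a signal iteration, it includes $k$, $k'$ and all the sets $X_j\cap S$. In any other iteration, it includes the entire slow set. The actual feedback is a function of this observation.

Let $\Pr_0$ and $\mathbb E_0$ refer to the model without reweighting, which does not depend on $(\theta,\sigma)$. The likelihood ratio of one observation is

$$
\ell_\sigma=1+\mathbf 1\{\text{signal}\}\,\rho\,u_ku_{k'}\prod_j\mathbb E_0[\varphi_{j,\theta_j}\mid X_j\cap S].
$$

Define

$$
v(S,\theta)=\rho^2\prod_j\mathbb E_0\big[\mathbb E_0[\varphi_{j,\theta_j}\mid X_j\cap S]^2\big].
$$

For two sign vectors and the same $\theta$, independence and $\sum_ku_k=0$ give

$$
\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=1+\omega\,v(S,\theta)\frac{4\langle\sigma,\sigma'\rangle^2}{K^2}\le\exp\Big(v(S,\theta)\frac{\langle\sigma,\sigma'\rangle^2}{G^2}\Big). \tag{14}
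$$

Let $\bar v(S)$ be the average of $v(S,\theta)$ over $\theta$, and let $x_j=|S\cap A_j|/G$. The $\theta_j$ are independent, so (B3) and $6\le e^{\nu\xi}$ give

$$
\bar v(S)\le\rho^2\exp\Big(\xi(1+\nu)B-\xi\sum_j\frac1{x_j+2\nu}\Big).
$$

For every $S$, we have $\sum_jx_j\le m/G\le(\mu+\nu)B$. By convexity, the sum in the exponent is at least $B/(\mu+3\nu)$. We use (10) when $\mu\le1/2$, and the trivial bound $\bar v\le\rho^2$ when $\mu>1/2$. In both cases,

$$
\bar v(S)\le z^{-\gamma+\eta/2}\qquad\text{for all }S. \tag{15}
$$

If $S$ is not costly, every hidden block has $x_j\le1/q+\nu\le2\nu$. The sum is then at least $(1-\mu)B/(8\nu)$, and (9) gives

$$
\bar v(S)\le z^{-2}\qquad\text{if }S\text{ is not costly}. \tag{16}
$$

### Step 6: Adaptive policies

By conditioning on its internal randomness, we may assume that the policy is deterministic. Probabilities in this step include the draw of $(\theta,\sigma)$. Put $n_1=Gz^{\gamma-\eta/2}/1000$.

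For fixed $\theta$, let $t^*$ be the largest $t\le n$ with $\sum_{i\le t}v(S_i,\theta)\le G/8$. Whether $t\le t^*$ is determined before observation $t$, so $t^*$ is a stopping time. Let $\mathcal L_\sigma$ be the likelihood ratio of the first $t^*$ observations. By (14), the process

$$
\prod_{i\le t}\ell_{\sigma,i}\,\ell_{\sigma',i}\exp\Big(-v(S_i,\theta)\frac{\langle\sigma,\sigma'\rangle^2}{G^2}\Big)
$$

is a nonnegative supermartingale under $\Pr_0$. Stopping it at $t^*$ gives

$$
\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le\exp\Big(\frac{\langle\sigma,\sigma'\rangle^2}{8G}\Big).
$$

In particular, $\mathbb E_0\mathcal L_\sigma^2\le e^{G/8}$. For independent uniform $\sigma,\sigma'$, the variable $\langle\sigma,\sigma'\rangle/\sqrt G$ is 1-sub-Gaussian. The average $\bar{\mathcal L}$ of $\mathcal L_\sigma$ over $\sigma$ therefore satisfies $\mathbb E_0\bar{\mathcal L}^2\le(3/4)^{-1/2}<1.2$.

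We bound the probabilities of two events. Given the parameter, both are determined by the first $t^*$ observations.

*Event $E_1$: $t^*<n$, and at most $n_1$ of $S_1,\dots,S_{t^*+1}$ are costly.* Under $\Pr_0$, the selections are independent of $\theta$. Consider their longest prefix with at most $n_1$ costly selections. By (15) and (16), the sum of $v(S_t,\theta)$ over this prefix has mean at most

$$
n_1z^{-\gamma+\eta/2}+nz^{-2}\le G/500.
$$

On $E_1$ this sum exceeds $G/8$, so $\Pr_0(E_1)\le0.016$ by Markov's inequality. The definition of $E_1$ does not involve $\sigma$. By the Cauchy–Schwarz inequality,

$$
\Pr(E_1)=\mathbb E_0[\bar{\mathcal L}\,\mathbf 1_{E_1}]\le\sqrt{1.2\cdot0.016}<0.14.
$$

*Event $E_2$: $t^*=n$, and $Y(S_t)^2>G^2/2$ in more than $n/2$ iterations.* Under $\Pr_0$, the selections are independent of $\sigma$. Each $Y(S_t)$ has the form $\sum_i\sigma_ie_i$ with $|e_i|\le1$. The inequalities of Hoeffding and Markov give $\Pr_0(E_2)\le4e^{-G/4}$. Hence

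$$
\Pr(E_2)=\mathbb E_0[\mathcal L_\sigma\mathbf 1_{E_2}]\le\sqrt{e^{G/8}\cdot4e^{-G/4}}=2e^{-G/16}<0.11.
$$

With probability at least $3/4$, neither event occurs. In that case, either more than $n_1$ selections are costly, or $Y(S_t)^2\le G^2/2$ in at least $n/2$ iterations. By (13) and (11),

$$
\sum_{t=1}^n\Delta_t\ge\min\Big\{n_1\chi\nu,\ \frac{n\varepsilon}4\Big\}\ge\frac{Kz^{\gamma-\eta/2}}{(\ln z)^{O(1)}}\ge2Kz^{\gamma-\eta}.
$$

After averaging over the internal randomness of the policy, some fixed $(\theta,\sigma)$ gives this event probability at least $3/4$. ∎

## Appendix C: Proof of Corollary 1

(i) In the stated limit, $\delta\to0$. The claim follows from Theorems 1 and 3, since $\eta$ is arbitrary.

(ii) Note that $\gamma/(1-\gamma)=2\max\{1,(1-\mu)/\mu\}$. Fix a small $\eta>0$.

For the upper bound, run the exploration phase with $z=\lceil\epsilon^{-1/(1-\gamma)-\eta}\rceil$, and output a maximizer of $\hat f$. By (5), eventually $\mathbb Ee_{max}\le\epsilon/6$. By Markov's inequality, the output is $\epsilon$-optimal with probability at least $2/3$. This takes $\lceil Kz^\gamma\rceil$ iterations.

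For the lower bound, take $z=\lfloor\epsilon^{-1/(1-\gamma+\eta)}\rfloor$, so that $n\epsilon\le Kz^{\gamma-\eta}$. Run an optimal identification policy, and then repeat its output until iteration $n$. For every $P$, we have $\sum_t\Delta_t\le N^*(\epsilon)+n\epsilon$ with probability at least $2/3$. Since $2/3+3/4>1$, Theorem 3 gives $N^*(\epsilon)\ge Kz^{\gamma-\eta}$. Letting $\eta\to0$ proves (ii).

(iii) Replacing $V$ by $1-V$ turns the problem into that of minimizing $f$. The upper bounds are unchanged, because (5) is two-sided.

For the lower bound, replace $\rho$ by $-\rho$ in the density of Step 4, and use the steering probability $\frac12\big(1+\prod_T\frac{w_T(k_T)}M\big)$. The estimates applied to (12) are two-sided, so (13) holds with $f(S)-f(S^*)$ on its left side. Steps 5 and 6 depend only on $\rho^2$ and are unchanged. ∎
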